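\documentclass[10pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}

\title{Controlling a nondegenerate nonlinear Fokker-Planck equation
by nonlocal inputs: a short proof by duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note deals with the optimal control problem $(P)$ of \c{S}.-L.~Ani\c{t}a
for a nonlinear Fokker-Planck equation. The diffusivity lies between two positive
constants, the nonlinearity in the drift is $C^1$ and Lipschitz, and a bounded
control acts through a convolution. Under the original hypotheses we give a short
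proof of the existence of an optimal control and of the necessary optimality
conditions, including the unique solvability of the adjoint equation. Both
theorems come from one first order expansion of the cost, which rests on one
elementary estimate for the heat operator. The problem is neither discretized nor
penalized, and the state is never differentiated with respect to the control.
\end{abstract}

\section{Formulation of the problem}

Our subject is the following problem, introduced by Ani\c{t}a in \cite{A}:
\[
\underset{\zeta\in\cM}{\text{Minimize}}\quad
I(\zeta)=J(\zeta)+\int_{\R^d}Q(x,\zeta(x))\,dx,
\tag{$P$}
\]
where
\[
J(\zeta)=\int_0^T\!\!\int_{\R^d}G(t,x)\rho^\zeta(t,x)\,dx\,dt
+\int_{\R^d}G_T(x)\rho^\zeta(T,x)\,dx
\]
and the state $\rho^\zeta$ solves, in the sense recalled in section 2,
\begin{equation}\label{fp}
\begin{cases}
\rho_t=\Delta\beta(\rho)-\nabla\cdot\big(\cK(\zeta)\,b^*(\rho)\big)
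&\text{in }\Sigma=(0,T)\times\R^d,\\
\rho(0)=\rho_0&\text{in }\R^d.
\end{cases}
\end{equation}
Here $b^*(r)=b(r)r$ and $\cK(\zeta)=-(\nabla\cG_R)*\zeta$. The kernel
$\cG_R\in C_0^2(\R^d)$ is positive for $|x|<R$ and zero elsewhere. With
$B=\{|x|<R_0\}$, the set of controls is
\[
\cM=\{\zeta\in L^\infty(\R^d);\ 0\le\zeta\le\tilde M_0\text{ a.e.},\
\zeta=0\text{ a.e. outside }B\}.
\]
The numbers $T,R,R_0,\tilde M_0$ are positive and $d\ge1$ (in \cite{A},
$d\ge3$). In the model, $\rho^\zeta$ is the density of a population that is
pushed away by a fixed repellent of density $\zeta$.

We work throughout under the hypotheses of \cite{A}:
\begin{itemize}
\item[{\bf (H1)}] $\beta$ and $r\mapsto\beta(r)/r$ belong to $C^2(\R)$,
$\beta(0)=0$, and $\gamma_0\le\beta'\le\gamma_1$ with constants
$0<\gamma_0<\gamma_1$;
\item[{\bf (H2)}] $b\in C^1(\R)$ is bounded, $b\ge0$ on $[0,+\infty)$, and
there is $\alpha>0$ with
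$|b^*(r)-b^*(s)|\le\alpha|\beta(r)-\beta(s)|$ for all $r,s\in\R$;
\item[{\bf (H3)}] $\rho_0$ is a bounded probability density;
\item[{\bf (H4)}] $G\in L^2(\Sigma)$ and $G_T\in H^1(\R^d)$ are bounded,
continuous and nonnegative. The function $Q(x,z)$ is nonnegative and convex in
$z\in[0,\tilde M_0]$, and it vanishes for $|x|>R_0$. Both $Q$ and
$Q_z=\partial Q/\partial z$ are bounded and continuous on
$B\times[0,\tilde M_0]$.
\end{itemize}
In particular $|(b^*)'|\le\alpha\gamma_1$, and
$|\cK(\zeta)|\le M:=\tilde M_0\|\nabla\cG_R\|_{L^1}$ for $\zeta\in\cM$. We put
$\Lambda=\alpha\gamma_1M$. The symbols $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ denote the inner product and the norm of $L^2(\Sigma)$, for scalar or
vector functions, and $(\cdot,\cdot)$ is the inner product of $L^2(\R^d)$.
\medskip

The main results of \cite{A} are the existence of an optimal control (Theorem 3.3
there) and the necessary optimality conditions (Theorem 5.4 there). The first is
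derived from an $L^1$ compactness argument for nonlinear resolvents and the
Trotter-Kato theorem. For the second, $(P)$ is approximated by penalized backward
Euler problems $(P_h)$. These are solved, the scheme is differentiated with
respect to the control, and the discrete controls, states and adjoint states are
shown to converge. We know of no other proof of these results.

Here we subtract the weak formulations for two controls and insert two test
functions. The first bounds the difference of the states. The second is the
adjoint state, and it gives the difference of the costs. Both theorems follow at
once.

The tools have a long history. Testing the difference of two solutions with a
solution of a backward equation, whose coefficients are difference quotients, is
the duality method for filtration equations (see \cite{V}). The $L^2$ theory of
that backward equation is due to Pierre and Schmitt \cite{PS}, among others. For
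the torus and zero drift, the counterpart of our Lemma \ref{linear} is
Proposition 1 in Moussa \cite{M}. We prove the lemma by perturbing the heat
operator, an idea taken from Campanato \cite{C} and from Ca\~nizo, Desvillettes
and Fellner \cite{CDF}. Exact formulas for the increment of a cost are classical
in control theory (see \cite{PSt} for recent work). The closest use of one is by
Ani\c{t}a and Di Persio \cite{AD}, who pair a difference of states with the
adjoint state for a \emph{linear} Fokker-Planck equation with nonlocal controls.
What we add is the observation that these tools settle the nonlinear problem
$(P)$ directly.

Section 2 recalls the meaning of \eqref{fp} and solves the backward equation.
Section 3 contains the expansion of the cost and the existence theorem. The
optimality conditions are proved in section 4, and section 5 collects a few
comments.

\section{The nonlinear Fokker-Planck equation and a linear backward equation}

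Our test functions belong to the spaces
\[
W=W^{1,2}([0,T];L^2(\R^d))\cap L^2(0,T;H^2(\R^d)),\qquad
W_0=\{\varphi\in W;\ \varphi(T)=0\}.
\]
We use two textbook facts (see \cite{LM} for the first; the second follows by
Fourier transform in $x$).
\begin{itemize}
\item[(W1)] $C_0^\infty([0,T]\times\R^d)$ is dense in $W$, the space $W$ embeds
continuously in $C([0,T];H^1(\R^d))$, and
$\frac{d}{dt}(\nabla\varphi,\nabla\varphi)=-2(\varphi_t,\Delta\varphi)$ for
$\varphi\in W$.
\item[(W2)] For the heat operator $L_0=\partial_t+\gamma_1\Delta$, the map
$\varphi\mapsto(L_0\varphi,\varphi(T))$ is an isomorphism of $W$ onto
$L^2(\Sigma)\times H^1(\R^d)$.
\end{itemize}

By the state $\rho^\zeta$ we mean the distributional solution of \eqref{fp} that
belongs to $L^2(\Sigma)$. This is the state used in \cite{A}. Indeed, problem
$(P)$ is set up there by means of Theorem 2.1 of Barbu and R\"ockner \cite{BR},
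according to which \eqref{fp} has a unique mild solution, this solution belongs
to $C([0,T];L^1(\R^d))\cap L^\infty(\Sigma)$, and it satisfies the equation and
the initial condition in the sense of distributions.\footnote{In \cite{BR} the
condition $b\ge0$ is imposed on all of $\R$, and in \cite{A} only on
$[0,+\infty)$. The difference is immaterial here: Remark \ref{state} gives the
existence and uniqueness of the state in $L^2(\Sigma)$, and identity
\eqref{weak}, with no sign condition.} Thus, for $\rho=\rho^\zeta$, the
functions $\rho$, $\beta(\rho)$, $b^*(\rho)$ and $\rho(T)$ are square integrable,
and
\begin{equation}\label{weak}
(\rho(T),\varphi(T))-(\rho_0,\varphi(0))
=\langle\rho,\varphi_t\rangle+\langle\beta(\rho),\Delta\varphi\rangle
+\langle b^*(\rho)\cK(\zeta),\nabla\varphi\rangle,\qquad\varphi\in W.
\end{equation}
For $\varphi\in C_0^\infty([0,T]\times\R^d)$ this is the distributional
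formulation, cut off at $t=T$. It extends to $W$ by (W1). No other information
on the state will be needed.

\begin{lemma}\label{linear}
Let $a:\Sigma\to[\gamma_0,\gamma_1]$ and $c:\Sigma\to\R^d$ be measurable, with
$|c|\le\Lambda$, and set
\[
L\varphi=\varphi_t+a\Delta\varphi+c\cdot\nabla\varphi .
\]
For any $f\in L^2(\Sigma)$ and $g\in H^1(\R^d)$ there is exactly one
$\varphi\in W$ with $L\varphi=f$ and $\varphi(T)=g$. If $g=0$, then
$\|\nabla\varphi\|\le C\|f\|$, where $C$ depends only on
$\gamma_0,\gamma_1,\Lambda,T$.
\end{lemma}

\begin{proof}
Subtracting an element of $W$ with terminal value $g$, we may assume that $g=0$.
Equip $L^2(\Sigma)$ with the equivalent norm
$\|f\|_\lambda=\|e^{\lambda t/2}f\|$, where $\lambda>0$ is so large that
\[
\theta:=1-\frac{\gamma_0}{\gamma_1}+\frac{\Lambda}{\sqrt{\gamma_1\lambda}}<1 .
\]
For $\varphi\in W_0$, (W1) and an integration by parts in $t$ give
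\[
2\int_0^Te^{\lambda t}(\varphi_t,\Delta\varphi)\,dt
=(\nabla\varphi(0),\nabla\varphi(0))+\lambda\|\nabla\varphi\|_\lambda^2 .
\]
Expanding the square of $L_0\varphi=\varphi_t+\gamma_1\Delta\varphi$, we
therefore find
\begin{equation}\label{square}
\|L_0\varphi\|_\lambda^2\ge\gamma_1^2\|\Delta\varphi\|_\lambda^2
+\gamma_1\lambda\|\nabla\varphi\|_\lambda^2 ,
\end{equation}
and consequently
\begin{equation}\label{near}
\|(L-L_0)\varphi\|_\lambda
\le(\gamma_1-\gamma_0)\|\Delta\varphi\|_\lambda+\Lambda\|\nabla\varphi\|_\lambda
\le\theta\|L_0\varphi\|_\lambda .
\end{equation}
By (W2), $L_0:W_0\to L^2(\Sigma)$ is bijective. By \eqref{near} and the Neumann
series, so is $L$, and
$\|L_0\varphi\|_\lambda\le(1-\theta)^{-1}\|L\varphi\|_\lambda$. The bound on
$\nabla\varphi$ now follows from \eqref{square}.
\end{proof}

In particular, for each $\zeta\in\cM$ there is a unique $p^\zeta\in W$, the
\emph{adjoint state}, which solves
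\begin{equation}\label{adj}
\begin{cases}
p_t+\beta'(\rho^\zeta)\Delta p+(b^*)'(\rho^\zeta)\,\cK(\zeta)\cdot\nabla p=G
&\text{in }\Sigma,\\
p(T)=-G_T&\text{in }\R^d.
\end{cases}
\end{equation}

\section{Existence of an optimal control for problem (P)}

The next lemma expresses both the continuity and the differentiability of $J$. It
is proved at the end of the section.

\begin{lemma}\label{expansion}
Let $\zeta_n,\zeta\in\cM$ with $\zeta_n\to\zeta$ weakly$^*$ in $L^\infty(\R^d)$,
and put $F_n=b^*(\rho^\zeta)\,\cK(\zeta_n-\zeta)$. Then $\|F_n\|\to0$ and
\[
J(\zeta_n)-J(\zeta)=-\langle F_n,\nabla p^\zeta\rangle+o(\|F_n\|)
\qquad\text{as }n\to+\infty .
\]
\end{lemma}

\begin{theorem}\label{existence}
Under {\rm (H1)--(H4)}, the functional $I$ attains its minimum on $\cM$.
\end{theorem}

\begin{proof}
The set $\cM$ is weakly$^*$ sequentially compact, so some minimizing sequence
$\{\zeta_n\}$ converges weakly$^*$ to a control $\zeta^*\in\cM$. By the convexity
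of $Q$,
\[
I(\zeta_n)-I(\zeta^*)\ge J(\zeta_n)-J(\zeta^*)
+\int_BQ_z(x,\zeta^*)(\zeta_n-\zeta^*)\,dx .
\]
The right-hand side tends to $0$, by Lemma \ref{expansion} and because
$Q_z(\cdot,\zeta^*)\in L^1(B)$. Hence $I(\zeta^*)\le\inf_{\cM}I$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{expansion}]
Write $\rho=\rho^\zeta$, $p=p^\zeta$, $u=\cK(\zeta)$, $u_n=\cK(\zeta_n)$ and
$w_n=\rho^{\zeta_n}-\rho$. Since $\nabla\cG_R\in L^1$, we have $u_n\to u$ at
every point. As $|u_n-u|\le2M$ and $b^*(\rho)\in L^2(\Sigma)$, dominated
convergence gives $\|F_n\|\to0$.

Let $L$ be the operator in \eqref{adj}, with coefficients $a=\beta'(\rho)$ and
$c=(b^*)'(\rho)u$. Let $L_n$ be the operator of Lemma \ref{linear} with
coefficients
\[
a_n=\int_0^1\beta'(\rho+sw_n)\,ds,\qquad
c_n=u_n\int_0^1(b^*)'(\rho+sw_n)\,ds .
\]
These satisfy $\gamma_0\le a_n\le\gamma_1$, $|c_n|\le\Lambda$ and
\[
\beta(\rho^{\zeta_n})-\beta(\rho)=a_nw_n,\qquad
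b^*(\rho^{\zeta_n})u_n-b^*(\rho)u=c_nw_n+F_n .
\]
Subtracting the identities \eqref{weak} for $\zeta_n$ and $\zeta$, we get
\begin{equation}\label{dual}
(w_n(T),\varphi(T))=\langle w_n,L_n\varphi\rangle
+\langle F_n,\nabla\varphi\rangle,\qquad\varphi\in W .
\end{equation}

First take $\varphi\in W_0$ with $L_n\varphi=w_n$, as provided by Lemma
\ref{linear}. Then
$\|w_n\|^2=-\langle F_n,\nabla\varphi\rangle\le C\|F_n\|\,\|w_n\|$, that is,
\begin{equation}\label{stab}
\|w_n\|\le C\|F_n\| .
\end{equation}

Next take $\varphi=p$. Since $Lp=G$ and $p(T)=-G_T$, identity \eqref{dual}
becomes
\[
J(\zeta_n)-J(\zeta)=-\langle F_n,\nabla p\rangle
-\langle w_n,(L_n-L)p\rangle .
\]
In view of \eqref{stab}, it remains to show that
\[
(L_n-L)p=(a_n-a)\Delta p+(c_n-c)\cdot\nabla p\longrightarrow0
\quad\text{in }L^2(\Sigma).
\]
These functions are dominated by
$\gamma_1|\Delta p|+2\Lambda|\nabla p|\in L^2(\Sigma)$. By \eqref{stab}, every
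subsequence has a further subsequence along which $w_n\to0$ a.e. Along it,
$a_n\to a$ and $c_n\to c$ a.e., because $\beta'$ and $(b^*)'$ are continuous.
Dominated convergence finishes the proof.
\end{proof}

\section{Optimality conditions for (P)}

\begin{theorem}[Necessary optimality conditions for $(P)$]\label{main}
Assume {\rm (H1)--(H4)} and let $\zeta^*$ be any optimal control for $(P)$. Then
\eqref{adj} with $\zeta=\zeta^*$ has a unique solution
$p\in W^{1,2}([0,T];L^2(\R^d))\cap L^2(0,T;H^2(\R^d))$, and
\begin{equation}\label{vi}
\int_{\R^d}\int_0^T\cK(\xi)\cdot b^*(\rho^{\zeta^*})\nabla p\,dt\,dx
-\int_{\R^d}\xi(x)\,Q_z(x,\zeta^*(x))\,dx\le0
\end{equation}
whenever $\xi\in L^\infty(\R^d)$ and $\zeta^*+\varepsilon\xi\in\cM$ for all small
$\varepsilon>0$.
\end{theorem}

\begin{proof}
The assertion about $p$ is contained in Lemma \ref{linear}. For large $n$ the
function $\zeta_n=\zeta^*+\xi/n$ belongs to $\cM$, and Lemma \ref{expansion}
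applies with $F_n=\frac1n\,b^*(\rho^{\zeta^*})\cK(\xi)$. Since $Q_z$ is bounded,
the cost of the control may be differentiated under the integral over $B$. Hence
\[
0\le n\big(I(\zeta_n)-I(\zeta^*)\big)\longrightarrow
-\langle b^*(\rho^{\zeta^*})\cK(\xi),\nabla p\rangle
+\int_B\xi\,Q_z(x,\zeta^*)\,dx ,
\]
which is \eqref{vi}.
\end{proof}

\begin{remark}
The pointwise form of the conditions (Remark 5.1 in \cite{A}) follows as well.
For $x\in B$ let
\[
S(x)=\int_{\R^d}\nabla\cG_R(x'-x)\cdot
\int_0^T[b^*(\rho^{\zeta^*})\nabla p](t,x')\,dt\,dx'+Q_z(x,\zeta^*(x)).
\]
By Fubini's theorem, \eqref{vi} reads $\int_BS\xi\,dx\ge0$. Take
$\xi=\eta-\zeta^*$, where $\eta\in\cM$ equals $0$ on $\{S>0\}$, $\tilde M_0$ on
$\{S<0\}$ and $\zeta^*$ elsewhere. This direction is allowed because $\cM$ is
convex. Since $S\xi\le0$, we must have $S\xi=0$ a.e. So, for a.e.\ $x\in B$,
\[
\zeta^*(x)=\begin{cases}0&\text{if }S(x)>0,\\
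\tilde M_0&\text{if }S(x)<0.\end{cases}
\]
\end{remark}

\section{Final comments}

Theorems \ref{existence} and \ref{main} are Theorems 3.3 and 5.4 of \cite{A}.
Approximation can be avoided because the nonlinearities enter the increment of
the cost only through the main term and the remainder
$\langle w_n,(L_n-L)p\rangle$. In the remainder the varying coefficients act on
one fixed function $p$, so their convergence almost everywhere is enough. The
results of \cite{A} on the discrete problems $(P_h)$ and on the $L^1$ continuity
of the state are neither used nor reproved here.

\begin{remark}\label{state}
The theorem quoted from \cite{BR} is needed only to identify our state with the
mild solution, because \eqref{near} also constructs the state. Fix
$u=\cK(\zeta)$. By (W2) and the Riesz theorem, each $y\in L^2(\Sigma)$ determines
$\Gamma y\in L^2(\Sigma)$ through
\[
\langle\Gamma y,L_0\varphi\rangle=-(\rho_0,\varphi(0))
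-\langle\beta(y)-\gamma_1y,\Delta\varphi\rangle
-\langle b^*(y)u,\nabla\varphi\rangle,\qquad\varphi\in W_0 .
\]
If $L$ is formed with the difference quotients of $\beta$ and $b^*$ between $y$
and $\tilde y$, as $L_n$ was, then
\[
\langle\Gamma y-\Gamma\tilde y,L_0\varphi\rangle
=-\langle y-\tilde y,(L-L_0)\varphi\rangle .
\]
By \eqref{near}, $\Gamma$ is a contraction of ratio $\theta$ for the norm
$\|e^{-\lambda t/2}y\|$, which is dual to $\|\cdot\|_\lambda$. Since
$C_0^\infty([0,T)\times\R^d)$ is dense in $W_0$, its fixed point $\rho$ is the
unique distributional solution of \eqref{fp} in $L^2(\Sigma)$. The sum of
$(\rho_0,\varphi(0))$ and the right-hand side of \eqref{weak} is continuous on
$W$ and vanishes on $W_0$. By (W2) it is a continuous linear functional of
$\varphi(T)\in H^1(\R^d)$. This functional is the terminal value
$\rho(T)\in H^{-1}(\R^d)$. Thus \eqref{weak} holds, and the proofs above apply
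with the terminal terms read as duality pairings.
\end{remark}

\begin{remark}
With the state constructed in this way, only part of the hypotheses is used.
Theorems \ref{existence} and \ref{main} remain true if $\beta,b^*\in C^1(\R)$
vanish at $0$, $0<\gamma_0\le\beta'\le\gamma_1$, $(b^*)'$ is bounded,
$\nabla\cG_R\in L^1$, $\rho_0\in L^2(\R^d)$, $G\in L^2(\Sigma)$,
$G_T\in H^1(\R^d)$, and $Q$ is as in (H4). The convexity of $Q$ is needed only
for Theorem \ref{existence}.
\end{remark}

\end{document}
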